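\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rV}{\mathrm{V}}

\begin{document}
\title[Rescaling for barrier relaxations of optimal transport]
{The complexity of Sinkhorn type rescaling for barrier relaxations of classical and quantum optimal transport}
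\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Friedland proposed a Sinkhorn type algorithm for the logarithmic barrier relaxation of optimal transport, and expected it to be slower than the entropic algorithm by a factor $\log n$. We show that the loss is polynomial and find its order. Consider $d$-partite problems with $d$ fixed, local dimension $n$ divisible by three, costs between $0$ and $1$, and marginals within a factor two of uniform. Starting from constant potentials, the worst case number of exact rescalings needed for a small additive error $\delta$ is $\Theta(n^{d-1}/\delta^2)$ for the classical problem and $\Theta(n^d/\delta^2)$ for the quantum problem. Each lower bound holds on a single instance for all sequences of barrier parameters, so no annealing rule improves it. For $d=2$ and infinitely many $n$, the classical bound is attained by squared Euclidean distances in $\R^7$. If the parameter is kept fixed and the marginals may have large atoms, the classical algorithm also needs $\Omega(n^d/\delta^2)$ rescalings before its rounded output is $\delta$-optimal.
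\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Rescaling in the discrete classical optimal transport problem}
Let $d\ge2$, $[n]=\{1,\ldots,n\}$ and $N=n^d$. Given positive probability vectors $P=(\bp_1,\ldots,\bp_d)$ in $\R^n$, let $\rV(P)$ be the set of nonnegative $d$-mode tensors with these marginals. For a cost tensor $\cC$ with entries in $[0,1]$, the classical optimal transport problem is
\begin{equation}\label{cot}
\tau(\cC,P)=\min_{\cV\in\rV(P)}\langle\cC,\cV\rangle .
\end{equation}
Its entropic relaxation \cite{Cut13} is solved by Sinkhorn's algorithm, which corrects one marginal at a time. For $d=2$, a total of $O(\delta^{-2}\log n)$ such rescalings, followed by the rounding of \cite{AWR17}, gives a coupling of cost at most $\tau(\cC,P)+\delta$ \cite{DGK18}. See \cite{LHCJ22} for the extension to $d\ge3$.

Friedland \cite{Fri25} replaced the entropy by the barrier $-\sum\log v_{j_1,\ldots,j_d}$, with a weight $\varepsilon>0$. The relaxed problem has a solution with entries
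\begin{equation}\label{cplan}
\frac{\varepsilon}{c_{j_1,\ldots,j_d}-x_{j_1,1}-\cdots-x_{j_d,d}} .
\end{equation}
For $d=2$ he gave two ways to find the potentials $x_{j,i}$. One is an interior point method (IPM), which takes $O(n^4)$ flops up to a logarithmic factor. The other is a Sinkhorn type algorithm \cite[\S2.4]{Fri25}, which alternately corrects the row and the column sums of \eqref{cplan}. It has the attraction that no exponentially small numbers appear. Friedland shows that one rescaling can be done by bisection at a logarithmic extra cost, and he expects the whole algorithm to cost $\log n$ times as much as the entropic one \cite[\S\S1.3--1.4]{Fri25}. He does not estimate the number of rescalings in terms of $n$ and $\delta$.

Rescaling algorithms for general convex regularizers, among them the logarithmic one, were also studied in \cite{DPR18,DMG20,TGS21}. The lower bounds closest to ours concern the entropic algorithm. He \cite{He26} constructs matrices, with exponentially large ratios of entries, that need $\Omega(n/\delta)$ rescalings for a marginal error $\delta$. Wang \cite{Wan26} shows that the order $1/\varepsilon$ is sharp for a small fixed regularization $\varepsilon$. The usual remedy for a small $\varepsilon$ is annealing, that is, changing $\varepsilon$ during the run; see \cite{Chi24,LB26}.

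\subsection{Rescaling in finite dimensional quantum optimal transport}\label{subsec:alg}
Denote by $\rH_n$ the Hermitian $n\times n$ matrices, and identify $\C^N$ with $\otimes^d\C^n$. The $i$-th marginal $\tr_{\hat i}\rho$ of $\rho\in\rH_N$ is its partial trace over all modes except $i$. Let $R=(\rho_1,\ldots,\rho_d)$ be positive definite density matrices, and let $\Gamma(R)$ be the set of $\rho\succeq0$ with these marginals. For a cost $0\preceq C\preceq I$ the quantum problem \cite{CEFZ23} is
\begin{equation}\label{qot}
\kappa(C,R)=\min_{\rho\in\Gamma(R)}\tr C\rho .
\end{equation}
We view \eqref{cot} as the case in which all the matrices are diagonal, and we write $\kappa$ for both minima. The marginals are called \emph{nearly uniform} if
\[
\frac1{2n}I\preceq\rho_i\preceq\frac2nI,\qquad i\in[d].
\]

For $X=(X_1,\ldots,X_d)\in(\rH_n)^d$ let $\hat X_i\in\rH_N$ act as $X_i$ on the mode $i$ and as the identity on the other modes. Set
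\begin{equation}\label{defphi}
\begin{aligned}
&C(X)=C-\sum_{i=1}^d\hat X_i,&&\hat\rD=\{X:\ C(X)\succ0\},\\
&\ell(X)=\sum_{i=1}^d\tr\rho_iX_i,&&\varphi_\varepsilon(X)=\ell(X)+\varepsilon\log\det C(X).
\end{aligned}
\end{equation}
Up to an additive constant, $\varphi_\varepsilon$ is the dual function of the barrier relaxation \cite[Theorems 1.1, 1.2, 5.2]{Fri25}. To $X\in\hat\rD$ and $\varepsilon>0$ we attach the plan and its marginals
\begin{equation}\label{plan}
\rho=\varepsilon C(X)^{-1},\qquad\sigma_i=\tr_{\hat i}\rho .
\end{equation}

The \emph{rescaling of the mode $i$ with parameter $\varepsilon$} maximizes $\varphi_\varepsilon$ over $X_i$. Equivalently, it changes $X_i$ so that $\sigma_i=\rho_i$. A \emph{schedule} is any sequence $(i_k,\varepsilon_k)\in[d]\times(0,\infty)$, $k\ge1$. It defines the following algorithm.

\medskip
\noindent\textbf{Sinkhorn type algorithm with a schedule}
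\begin{itemize}
\item[] Start from $X^{(0)}=(-I/d,\ldots,-I/d)$.
\item[] For $k=1,2,\ldots$, obtain $X^{(k)}$ from $X^{(k-1)}$ by rescaling the mode $i_k$ with parameter $\varepsilon_k$.
\end{itemize}
\medskip

For diagonal data, $d=2$, alternating modes and constant $\varepsilon_k$, this is the algorithm of \cite[\S2.4]{Fri25}. (We omit its rebalancing step, which changes neither $C(X)$ nor $\ell(X)$.) The other cases are its direct extensions to the remaining dual functions of \cite{Fri25}. Quantum rescaling for other regularizers is studied in \cite{FGP23,CGMP24}.

An iterate $X=X^{(k)}$ gives two bounds on $\kappa$. The lower one is $\ell(X)$. The upper one is $\tr C\hat\rho$, where $\hat\rho\in\Gamma(R)$ is the \emph{rounding} of $\rho=\varepsilon_kC(X)^{-1}$. To round, one shrinks $\rho$ until no marginal exceeds its target, and then adds the normalized product of the missing marginals; see Appendix \ref{sec:round}. We call the iterate
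\begin{align*}
\emph{primal $\delta$-accurate}&\quad\text{if }\tr C\hat\rho\le\kappa+\delta,\\
\emph{dual $\delta$-accurate}&\quad\text{if }\ell(X)\ge\kappa-\delta .
\end{align*}

\subsection{Our contribution}
Our main result is a lower bound for all schedules at once. The instance is chosen first. Thus the schedule may depend on the instance and on the earlier iterates, and it need not be monotone.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following properties. Let $d\ge2$, let $n\ge6$ be divisible by $3$, and let $0<\delta\le10^{-4}$.
\begin{enumerate}[(a)]
\item There is a quantum problem with nearly uniform marginals on which, for every schedule, none of the first $c\,n^d/\delta^2$ iterates is primal or dual $\delta$-accurate.
\item There is a classical problem with nearly uniform marginals on which, for every schedule, none of the first $c\,n^{d-1}/\delta^2$ iterates is primal or dual $\delta$-accurate. If $d=2$ and $n/3$ is a cube, its cost can be taken to be the matrix of squared Euclidean distances between two lists of points in $\R^7$, with repetitions allowed.
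\item For the accuracy $1/100$ there are a quantum and a classical problem with $\rho_1=\cdots=\rho_d=I/n$ on which the same conclusion holds for the first $c\,n^d$ and $c\,n^{d-1}$ iterates respectively.
\end{enumerate}
\end{theorem}

If the parameter is constant, as in \cite{Fri25}, then marginals with a few large atoms make the classical problem as slow as the quantum one.

\begin{theorem}\label{thm:fixed}
For every $d\ge2$ there is $c_d>0$ with the following property. Let $n\ge8$ and $0<\delta\le c_d$. There is a classical problem, with all entries of the marginals at least $1/(2n)$, on which for every schedule with constant $\varepsilon_k$ none of the first $c_d\,n^d/\delta^2$ iterates is primal $\delta$-accurate.
\end{theorem}

The next theorem shows that all these bounds have the right order for fixed $d$.

\begin{theorem}\label{thm:upper}
Let $0<\delta\le1$ and $\varepsilon_k=\varepsilon=\delta/(2n^d)$. At each step after the first, rescale a mode that gives the largest increase of $\varphi_\varepsilon$. \textup{(}For $d=2$, alternate the modes.\textup{)} Then an iterate with $\tr C\hat\rho-\ell(X)\le\delta$, which is both primal and dual $\delta$-accurate, occurs within the following number of steps.
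\begin{enumerate}[(a)]
\item $O\big(n^d(d\,\delta^{-2}+\Lambda)\big)$ for every classical or quantum problem, where
\[
\Lambda=\sum_{i=1}^d\log\frac1{n\lambda_{\min}(\rho_i)} .
\]
\item $O\big(d^2n^{d-1}\delta^{-2}\big)$ for every classical problem with nearly uniform marginals.
\end{enumerate}
\end{theorem}

Note that $\Lambda\le d\log2$ in Theorems \ref{thm:lower} and \ref{thm:fixed}. In particular, on marginals bounded below by $1/(2n)$, the algorithm of \cite{Fri25} with the best fixed $\varepsilon$ needs $\Theta(n^2/\delta^2)$ rescalings in the worst case to produce a $\delta$-optimal coupling. The entropic algorithm needs $O(\delta^{-2}\log n)$. Hence the expected factor $\log n$ is correct only for a single step. With dense arrays the total work is $\Omega(n^4/\delta^2)$ flops, which up to a logarithm is at least that of the IPM. Annealing can save at most one factor $n$. For the quantum instance of Theorem \ref{thm:lower}(a), the bound $n^d/\delta^2$ should be compared with the $O(n^{d/2}\log(n/\delta))$ Newton steps of \cite[Theorems 4.5, 5.5]{Fri25}.

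The instances of Theorem \ref{thm:lower} have two clusters $A$ and $B$. A mass of order $\delta$ has to move from $A$ to $B$, and the difference between the potentials of the clusters has to grow to order one. For small $\varepsilon$ almost all the mass concentrates on the kernel of the cost, and this difference grows very slowly. We put four times as many entries from $A$ to $B$ as from $B$ to $A$. For large $\varepsilon$ the barrier then moves too much mass, and the difference does not grow at all. A classical plan with nearly uniform marginals needs order $n$ entries, whereas an entangled plan can have bounded rank. This accounts for the extra factor $n$ in the quantum case.

The slow drift of potentials is familiar from price wars in the auction algorithm \cite{Ber92}. The concentration of mass has the same origin as the condensation in the spherical model \cite{BK52}. Theorem \ref{thm:upper} follows the scheme of \cite{DGK18}. Peyr\'e \cite{Pey26} extended that scheme to general Bregman projections, assuming a Pinsker type inequality and a uniform bound on the dual iterates. In part (a) we avoid such a bound by comparing $\sigma_i$ and $\rho_i$ in the positive semidefinite order.

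Our lower bounds concern exact rescalings started from constant potentials, and they do not cover methods with extrapolation. One case is not settled. For classical marginals bounded below by $1/(2n)$ but with large atoms, and for a varying parameter, we only know that the order lies between $n^{d-1}/\delta^2$ and $n^d/\delta^2$.

\subsection{Brief survey of the paper}
Section \ref{sec:step} records the basic properties of one rescaling. Section \ref{sec:lower} treats arbitrary schedules. Subsection \ref{subsec:two} builds the two-cluster problems, subsection \ref{subsec:speed} bounds the progress of one step, and subsection \ref{subsec:costs} proves Theorem \ref{thm:lower}. Section \ref{sec:fixed} proves Theorem \ref{thm:fixed}, and Section \ref{sec:upper} proves Theorem \ref{thm:upper}. Appendices \ref{sec:round} and \ref{sec:rec} contain the rounding procedure and a standard recurrence.

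\section{The rescaling step}\label{sec:step}
In this section $C$ is any Hermitian matrix.

\begin{lemma}\label{lem:step}
Let $\varepsilon>0$.
\begin{enumerate}[(a)]
\item If an affine subspace meets $\hat\rD$, then $\varphi_\varepsilon$ attains its maximum on the intersection. The gradient of $\varphi_\varepsilon$ with respect to $X_i$ is $\rho_i-\sigma_i$. The rescaling of the mode $i$ is unique and is characterized by $\sigma_i=\rho_i$. In particular, $\tr\rho=1$ after each step.
\item Let $\rL_i\subset\rH_n$ be subspaces containing $I$ and $\rho_i$, and put $\rL=\rL_1\times\cdots\times\rL_d$. Assume that $\sigma_i\in\rL_i$ for all $i\in[d]$ whenever $X\in\rL\cap\hat\rD$. Then all the iterates lie in $\rL$, for every schedule.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\rho_0=\otimes_{i=1}^d\rho_i$, $\lambda=\lambda_{\min}(\rho_0)>0$ and $S=C(X)$. Then
\begin{equation}\label{coerc}
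\begin{aligned}
\varphi_\varepsilon(X)&=\tr\rho_0C-\tr\rho_0S+\varepsilon\log\det S\\
&\le\tr\rho_0C+\sum_{j=1}^N\big(\varepsilon\log\lambda_j(S)-\lambda\,\lambda_j(S)\big).
\end{aligned}
\end{equation}
Thus $\varphi_\varepsilon$ is a strictly concave function of $S\succ0$ with compact superlevel sets. As $S$ ranges over the positive definite part of an affine subspace, the maximum is attained at a unique $S$. For fixed other modes the map $X_i\mapsto S$ is injective. The formula for the gradient follows from $\nabla\log\det S=S^{-1}$.

\noindent
(b) Suppose that the current iterate lies in $\rL$, and maximize over $X_i\in\rL_i$ only. At the maximum, $\rho_i-\sigma_i$ is orthogonal to $\rL_i$ and belongs to $\rL_i$. Hence it is zero, and this maximum is the rescaling.
\end{proof}

In particular, diagonal data give diagonal iterates.

\section{Classical and quantum optimal transport with an arbitrary schedule}\label{sec:lower}
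Multiplying $C$, $X$ and all $\varepsilon_k$ by one positive number does not change the plans. Also, all starting points in $\hat\rD$ that consist of multiples of $I$ give the same $C(X^{(k)})$ and $\ell(X^{(k)})$ for $k\ge1$. So we may construct costs with $0\preceq C\preceq2I$ and halve them at the end.

\subsection{Problems with two clusters}\label{subsec:two}
Let $n=3m$, and write $\C^n=\C^3\otimes\C^m$ in the modes $1$ and $2$. After reordering the factors,
\[
\C^N=\C^3\otimes\C^3\otimes\cK,\qquad\cK=\C^m\otimes\C^m\otimes(\otimes^{d-2}\C^n),\qquad M=\dim\cK=N/9 .
\]

\begin{definition}\label{def:adm}
A Hermitian operator $K$ on $\cK$ is \emph{admissible with constant $\gamma\ge1$} if the following conditions hold.
\begin{enumerate}[(i)]
\item $0\preceq K\preceq I$, $\tr K\ge M/2$, and $\nu:=\dim\ker K/M>0$.
\item All $d$ marginals of each spectral projection of $K$ are multiples of $I$.
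\item The reciprocals of the nonzero eigenvalues of $K$, counted with multiplicities, have sum at most $\gamma M$.
\end{enumerate}
\end{definition}

Condition (i) implies $\nu\le1/2$. For $u>0$ put $G(u)=M^{-1}\tr(K+uI)^{-1}$. This function is decreasing and convex, and
\begin{equation}\label{Gsize}
\frac1{1+u}\le G(u)\le\min\Big(\frac1u,\ \frac\nu u+\gamma\Big).
\end{equation}
For $0<a\le b$ and $v\ge0$ we have
\begin{equation}\label{Gdiff}
G(a)-G(b)\ge G(a+v)-G(b+v),\qquad G(a)-G(b)\ge\nu\Big(\frac1a-\frac1b\Big).
\end{equation}
The first inequality follows from convexity. The second one keeps only the contribution of $\ker K$.

Label the basis vectors of $\C^3$ by $A,A,B$ in the mode $1$, and by $A,B,B$ in the mode $2$. Then $\C^N$ is a sum of nine copies of $\cK$, which we call blocks. There are two blocks of type $AA$, two of type $BB$, four of type $AB$ and one of type $BA$. Let $C$ be block diagonal, with
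\begin{equation}\label{twocost}
C=K\ \text{ on the types }AA,BB,\qquad C=K+I\ \text{ on the types }AB,BA .
\end{equation}
For $0<\eta\le1/3$ let $\rho_i=I/n$ for $i\ge3$, and
\begin{equation}\label{twomarg}
\begin{aligned}
\rho_1&=\diag\Big(\frac{1+\eta}4,\frac{1+\eta}4,\frac{1-\eta}2\Big)\otimes\frac{I_m}m,\\
\rho_2&=\diag\Big(\frac{1-\eta}2,\frac{1+\eta}4,\frac{1+\eta}4\Big)\otimes\frac{I_m}m .
\end{aligned}
\end{equation}
These marginals are nearly uniform, and they equal $I/n$ for $\eta=1/3$. If $K$ is diagonal, the problem is classical.

\begin{lemma}\label{lem:two}
Let $K$ be admissible, and run the algorithm on \eqref{twocost}--\eqref{twomarg} with any schedule.
\begin{enumerate}[(a)]
\item Each iterate has the form
\[
X_1=\diag(x_A,x_A,x_B)\otimes I_m,\qquad X_2=\diag(y_A,y_B,y_B)\otimes I_m,
\]
and $X_i=z_iI$ for $i\ge3$. Put $z=\sum_{i\ge3}z_i$ and
\begin{align*}
&s=x_A-x_B,&&a=-(x_A+y_A+z),\\
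&t=y_B-y_A,&&b=-(x_B+y_B+z).
\end{align*}
Then $a,b>0$ and $s-t=b-a$.
\item After a rescaling of the mode $1$ with parameter $\varepsilon=\mu/M$,
\begin{equation}\label{roweq}
\begin{aligned}
\mu\big(2G(a)+4G(1+b-s)\big)&=\frac{1+\eta}2,\\
\mu\big(2G(b)+G(1+a+s)\big)&=\frac{1-\eta}2 .
\end{aligned}
\end{equation}
After a rescaling of the mode $2$ the same equalities hold with $(b,a,t)$ in place of $(a,b,s)$.
\item We have $\kappa=\eta$. If an iterate satisfies $s\le5/6$, then
\[
\ell(X)\le\kappa-\frac\eta6,\qquad\tr C\hat\rho\ge\kappa+\frac\eta{14}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\rL_i$ be the space of matrices $X_i$ of the stated form. Call a block diagonal matrix \emph{regular} if each block is a function of $K$ that depends only on the type of the block. By (ii), the $i$-th marginal of a regular matrix lies in $\rL_i$. For $X\in\rL\cap\hat\rD$ the matrix $C(X)^{-1}$ is regular, so Lemma \ref{lem:step}(b) applies. The equality $s-t=b-a$ is immediate. The blocks of $C(X)$ are $K+uI$, where
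\begin{equation}\label{shifts}
\begin{aligned}
&u=a\ \text{ on }AA,&&u=1+b-s=1+a-t\ \text{ on }AB,\\
&u=b\ \text{ on }BB,&&u=1+a+s=1+b+t\ \text{ on }BA .
\end{aligned}
\end{equation}
These numbers are positive, since $C(X)\succ0$ and $K$ is singular.

\noindent
(b) The trace of $\rho$ on a block is $\mu G(u)$. Sum over the blocks with a given first label, or with a given second label, and use \eqref{shifts}.

\noindent
(c) In every coupling, the total trace on the blocks $AB$ exceeds the trace on the block $BA$ by $\eta$. Hence $\kappa\ge\eta$. Take the regular matrix whose blocks are multiples of the projection on $\ker K$, with total traces $\frac{1-\eta}2,\frac{1-\eta}2,\eta,0$ on the types $AA,BB,AB,BA$. It is a coupling of cost $\eta$, so $\kappa=\eta$. Pairing it with $\sum_i\hat X_i$ gives
\[
\ell(X)=-\frac{1-\eta}2(a+b)+\eta(s-b)\le\eta s\le\kappa-\frac\eta6 .
\]

Each shrinking in Appendix \ref{sec:round} multiplies the blocks by numbers that depend only on their types. For the quantum rounding this is clear. For the classical rounding it follows by induction, since the current matrix stays regular and so has its marginals in the spaces $\rL_i$. For the same reason the added product is a multiple of $I$ on each block. Thus each block $AB$ of $\hat\rho$ equals
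\[
Q=\alpha_1(K+uI)^{-1}+\alpha_2I,\qquad\alpha_1,\alpha_2\ge0,\quad u=1+b-s\ge1/6 .
\]
Since $(1+u)/u\le7$, we have $\lambda_{\min}(Q)\ge\tr Q/(7M)$. Condition (i) yields $\tr KQ\ge\tr Q/14$. The four blocks $AB$ have total trace at least $\eta$, so they alone cost at least $\eta+\eta/14$.
\end{proof}

\subsection{The progress of one rescaling}\label{subsec:speed}
The bounds in the next lemma do not depend on the parameter of the rescaling.

\begin{lemma}\label{lem:speed}
Keep the assumptions of Lemma \ref{lem:two}.
\begin{enumerate}[(a)]
\item If $\eta\le1/(16\gamma)$, then one step increases $\max(s,t,0)$ by at most $128\,\nu\eta^2$.
\item If $\eta=1/3$ and $K$ is a projection, then one step increases $\max(s,t,2/3)$ by at most $77\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
A rescaling of a mode $i\ge3$ changes neither $s$ nor $t$. By Lemma \ref{lem:two}(b) the modes $1$ and $2$ are symmetric. So consider a rescaling of the mode $1$, which keeps $t$. Let $a,b,s$ denote the values after the step.

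\noindent
(a) We may assume that $s\ge\max(t,0)$, and it suffices to bound $s-t=b-a\ge0$. Put $\Delta=G(a)-G(b)\ge0$. As $s\ge0$, monotonicity and \eqref{Gdiff} give
\[
G(1+b-s)\ge G(1+b),\qquad G(1+a+s)\le G(1+a)\le G(1+b)+\Delta .
\]
Subtract the second equality of \eqref{roweq} from the first to obtain
\[
\mu\big(\Delta+3G(1+b)\big)\le\eta .
\]
The second equality now yields
\[
\frac{1-\eta}2\le2\mu G(b)+\mu\big(G(1+b)+\Delta\big)\le2\mu G(b)+\eta .
\]
Hence $\mu G(b)\ge1/8$, and we can eliminate $\mu$:
\begin{equation}\label{key}
\Delta+3G(1+b)\le8\eta\,G(b).
\end{equation}

By \eqref{Gsize} and $8\eta\le1/2$, this implies $3/(2+b)\le1/(2b)$. So $b<1$ and $3G(1+b)\ge1$. Insert $G(b)\le\nu/b+\gamma$ and $8\eta\gamma\le1/2$ in \eqref{key}:
\[
\Delta+\frac12\le\frac{8\eta\nu}b .
\]
Dropping $\Delta$ gives $b\le16\eta\nu$. Dropping $1/2$ and using the second inequality of \eqref{Gdiff} gives $b-a\le8\eta a$. Therefore
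\[
s-t=b-a\le8\eta b\le128\,\nu\eta^2 .
\]

\noindent
(b) We may assume that $s\ge\max(t,2/3)$, so again $a\le b$. For $\eta=1/3$ the equalities \eqref{roweq} give
\[
G(a)+2G(1+b-s)=2G(b)+G(1+a+s).
\]
Apply \eqref{Gdiff} with $v=1+s$ to get $2G(1+b-s)\le G(b)+G(1+b+s)$. By monotonicity,
\[
2G(b+1/3)\le G(b)+G(b+5/3).
\]
Here $G(u)=\nu/u+(1-\nu)/(1+u)$. So the last inequality says that $\nu\psi(b)+(1-\nu)\psi(1+b)\ge0$, where
\[
\psi(u)=\frac1u+\frac1{u+5/3}-\frac2{u+1/3}=\frac{5/9-u}{u(u+1/3)(u+5/3)} .
\]
Since $\psi(1+b)<0$, we must have $b<5/9$. Observe that $\psi(u)\le1/u$ for $u>0$, and $\psi(u)\le-2/77$ for $1\le u\le2$. As $\nu\le1/2$, we obtain $\nu/b\ge1/77$. Hence $s-t<b\le77\nu$.
\end{proof}

\subsection{Classical, entangled and Euclidean costs}\label{subsec:costs}

\begin{lemma}\label{lem:costs}
Let $n=3m$ with $m\ge2$.
\begin{enumerate}[(a)]
\item There is an admissible diagonal projection with $\gamma=1$ and $\nu\le9/n^{d-1}$.
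\item There is an admissible projection with $\gamma=1$ and $\nu\le27/n^d$.
\item Let $d=2$ and $m=q^3$. There is an admissible diagonal $K$ with $\gamma=10$ and $\nu=3/n$ for which \eqref{twocost} is a matrix of squared Euclidean distances in $\R^7$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\in[3]$ and $j\in[m]$ consider the standard basis vectors
\[
\be_{k,j}=|j\rangle\otimes|j\rangle\otimes\big(\otimes^{d-2}(|k\rangle\otimes|j\rangle)\big)\in\cK .
\]
For $d=2$ they do not depend on $k$.

\noindent
(a) Let $\Pi$ be the projection on the span of all $\be_{k,j}$, and let $K=I-\Pi$. In each mode all the indices occur equally often, so the marginals of $\Pi$ and of $K$ are multiples of $I$. The rank of $\Pi$ is $m$ for $d=2$ and $3m$ for $d\ge3$. In both cases it is at most $\min(n,M/2)$. This gives (i) and the bound on $\nu$. Every projection satisfies (iii) with $\gamma=1$.

\noindent
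(b) Let $\Pi$ be the projection on the span of the vectors $\bv_k=m^{-1/2}\sum_j\be_{k,j}$, and let $K=I-\Pi$. These three unit vectors coincide for $d=2$ and are orthogonal for $d\ge3$. For $j\ne j'$ the vectors $\be_{k,j}$ and $\be_{k,j'}$ differ in every mode. Hence $\bv_k\bv_k^*$ has the same marginals as $m^{-1}\sum_j\be_{k,j}\be_{k,j}^*$, and (ii) follows from (a). The rank of $\Pi$ is at most $\min(3,M/2)$.

\noindent
(c) Index the basis of $\C^m$ by $h\in(\Z/q\Z)^3$, and put
\[
\xi_h=\frac1{\sqrt{12}}\Big(\cos\frac{2\pi h_l}q,\ \sin\frac{2\pi h_l}q\Big)_{l=1,2,3}\in\R^6 .
\]
Let $K$ be diagonal, with the entry
\[
\|\xi_h-\xi_{h'}\|^2=\frac13\sum_{l=1}^3\sin^2\frac{\pi(h_l-h'_l)}q
\]
at $(h,h')$. These entries lie in $[0,1]$, have mean $1/2$, and vanish exactly for $h=h'$. They depend only on $h-h'$, which gives (ii). Represent $h-h'$ by an integer vector of maximum norm $r\le q/2$. Then the entry is at least $4r^2/(3q^2)$. There are at most $26r^2$ integer vectors of maximum norm $r\ge1$. So the sum in (iii), divided by $M$, is at most
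\[
\frac1{q^3}\sum_{1\le r\le q/2}26r^2\cdot\frac{3q^2}{4r^2}\le10 .
\]
Finally, append to $\xi_h$ a seventh coordinate, equal to $0$ for the label $A$ and to $1$ for the label $B$. The squared distances are then the entries of \eqref{twocost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (a) and (b) take $K$ from Lemma \ref{lem:costs} and put $\eta=30\delta$. Then $\eta\le1/160\le1/(16\gamma)$. Initially $s=t=0$. By Lemma \ref{lem:speed}(a), the $k$-th iterate has $s\le5/6$ whenever
\[
k\le\frac5{6\cdot128\,\nu\eta^2}=\frac1{138240\,\nu\delta^2}.
\]
By Lemma \ref{lem:two}(c), both errors of such an iterate are at least $\eta/14$. For the cost $C/2$ they are at least $\eta/28>\delta$. Part (b) of Lemma \ref{lem:costs} now gives (a), and its parts (a) and (c) give (b).

For (c) put $\eta=1/3$, and use the two projections of Lemma \ref{lem:costs}. By Lemma \ref{lem:speed}(b), we have $s\le5/6$ for $k\le1/(462\,\nu)$. For the cost $C/2$ both errors are then at least $1/84>1/100$.
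\end{proof}

\section{Classical optimal transport with a fixed barrier parameter}\label{sec:fixed}
In this section plans are tensors. An entry is called \emph{diagonal} if its $d$ indices are equal. Let
\[
n\ge8,\qquad\delta\le2^{-d-13},\qquad\eta=2^{d+8}\delta\le\frac1{32},\qquad J=\{5,\ldots,n\},\qquad m=n-4 .
\]
Define the marginals
\begin{align*}
\bp_1&=\Big(\frac18+\eta,\frac18+\eta,\frac18-\eta,\frac18-\eta,\frac1{2m},\ldots,\frac1{2m}\Big)^\top,\\
\bp_i&=\Big(\frac18,\frac18,\frac18,\frac18,\frac1{2m},\ldots,\frac1{2m}\Big)^\top,\qquad i\ge2 .
\end{align*}
All their entries are at least $1/(2n)$. Let the cost be $0$ on the diagonal, $1/2$ at the two entries $(1,3,\ldots,3)$ and $(2,4,\ldots,4)$, and $1$ elsewhere.

Every coupling has mass at least $2\eta$ on the off-diagonal entries with first index $1$ or $2$. One coupling has mass $\eta$ on each of the two entries of cost $1/2$, and the rest on the diagonal. Hence $\kappa=\eta$.

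The data are invariant under the permutations of $J$ and under $(1\,2)(3\,4)$, applied to all modes at once. By Lemma \ref{lem:step}(b), each potential is constant on each of the sets $\{1,2\}$, $\{3,4\}$ and $J$. The same is true of the shrinking factors and of the missing marginals in the rounding. For an iterate put
\[
a_j=-\sum_{i=1}^dx_{j,i}>0,\qquad\Phi=\sum_{i=1}^d\max_{j\in[n]}x_{j,i},
\]
and let $a$ be the common value of $a_j$ for $j\in J$. The diagonal entries of the plan are $\varepsilon/a_j$.

\begin{lemma}\label{lem:hub}
Run the algorithm on this problem with a constant parameter $\varepsilon$ and any order of the modes.
\begin{enumerate}[(a)]
\item If $N\varepsilon>\eta/16$, then no iterate is primal $\delta$-accurate.
\item If $N\varepsilon\le\eta/16$, then no iterate with $\Phi\le1/4$ is primal $\delta$-accurate.
\item If $N\varepsilon\le\eta/16$ and $\Phi\le1/8$ at $X^{(k)}$ for some $k\ge1$, then the next step increases $\Phi$ by at most $400\,d\,\varepsilon\eta$.
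\end{enumerate}
\end{lemma}

\begin{proof}
(a) One marginal of the plan is correct, so $\varepsilon/a\le1/(2m)$. On $J^d$ the ratio of an off-diagonal entry of the plan to a diagonal one is $a/(1+a)$. The rounding multiplies all these entries by one number and adds one nonnegative number to them. So it does not decrease the ratio.

Let $\omega$ be the mass of the rounded plan on the off-diagonal entries with first index in $J$. Its mass on the diagonal of $J^d$ is $1/2-\omega$. Hence
\[
\omega\ge(m^{d-1}-1)\frac a{1+a}\Big(\frac12-\omega\Big).
\]
As $a\ge2m\varepsilon$ and $m\ge\max(4,n/2)$, we have
\[
(m^{d-1}-1)\frac a{1+a}\ge\frac{m^{d-1}}4\min(2m\varepsilon,1)\ge\min(2^{-d-1}N\varepsilon,1)\ge8\delta .
\]
Thus $\omega\ge4\delta/(1+8\delta)\ge2\delta$. The entries counted in $\omega$ cost $1$, and the entries with first index $1$ or $2$ contribute at least $\eta$. So the total cost is at least $\kappa+2\delta$.

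\noindent
(b) If $\Phi\le1/4$, all off-diagonal denominators in \eqref{cplan} are at least $1/4$. Therefore
\begin{equation}\label{offsmall}
\begin{aligned}
&\text{each off-diagonal entry of the plan is at most }4\varepsilon,\\
&\text{their sum is at most }4N\varepsilon\le\eta/4 .
\end{aligned}
\end{equation}
So the product tensor added in the rounding has off-diagonal mass at least $2\eta-\eta/4$. It takes the same value at $(1,3,\ldots,3)$ and $(1,4,\ldots,4)$, and the same value at $(2,4,\ldots,4)$ and $(2,3,\ldots,3)$. Hence at most half of its off-diagonal mass costs $1/2$, and the rest costs $1$. The rounded plan therefore costs at least $\frac34\cdot\frac74\eta>\kappa+\delta$.

\noindent
(c) Consider first any iterate with $\Phi\le1/4$. Combine \eqref{offsmall} with the marginal that was corrected last. For $j\le4$ we get
\begin{equation}\label{hubentry}
\frac1{16}\le\frac18-2\eta\le\frac\varepsilon{a_j}\le\frac18+\eta .
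\end{equation}
Also $m\varepsilon/a\ge1/2-\eta/4\ge1/4$, so $a\le4m\varepsilon$. In particular, $a_j\le4n\varepsilon\le1/8$ for all $j$. The mass of the plan on $J^d$ is
\[
F(a)=\frac{m\varepsilon}a+\frac{(m^d-m)\varepsilon}{1+a}.
\]
At most $4dn^{d-1}$ entries lie outside $J^d$, and those with an index in $J$ are off-diagonal. By \eqref{offsmall},
\begin{equation}\label{lightmass}
\frac12-\frac{d\eta}n\le F(a)\le\frac12 .
\end{equation}

Now suppose that $\Phi\le1/8$, and denote by primes the values after the next step. That step increases the $j$-th entry of one potential by $a_j-a_j'<a_j\le1/8$. So $\Phi'\le1/4$, and the above estimates hold for both iterates. For $j\le4$, \eqref{hubentry} gives
\[
|a_j-a_j'|\le16^2\cdot3\eta\,\varepsilon\le400\,d\,\varepsilon\eta .
\]
Both terms of $F$ are decreasing, so \eqref{lightmass} gives
\[
\frac{d\eta}n\ge|F(a)-F(a')|\ge\frac{m\varepsilon|a-a'|}{aa'}\ge\frac{|a-a'|}{16m\varepsilon}.
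\]
Thus $|a-a'|\le16\,d\,\varepsilon\eta$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By Lemma \ref{lem:hub}(a) we may assume that $N\varepsilon\le\eta/16$. After the first step at most one potential is nonconstant, so $\Phi=\max_j(-a_j)<0$. By part (c) and induction, $\Phi\le1/8$ for the first $1/(3200\,d\,\varepsilon\eta)$ iterates. This number is at least $N/(200\,d\,\eta^2)$. By part (b), none of these iterates is primal $\delta$-accurate. Substitute $\eta=2^{d+8}\delta$.
\end{proof}

\section{Upper bounds for the Sinkhorn type algorithm}\label{sec:upper}
In this section $0\preceq C\preceq I$, $\varepsilon=\delta/(2N)$ and $\varphi=\varphi_\varepsilon$. Let $X^\star$ maximize $\varphi$ on $\hat\rD$. Its plan has the marginals $\rho_i$.

\subsection{The error in the marginals}
Let $X=X^{(k)}$ with $k\ge1$, so that $\tr\sigma_i=1$ for all $i$. Put $g=\varphi(X^\star)-\varphi(X)$. Let $\zeta$ be the smallest number for which
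\begin{equation}\label{defzeta}
(1-\zeta)\sigma_i\preceq\rho_i\preceq(1+\zeta)\sigma_i,\qquad i\in[d].
\end{equation}

\begin{lemma}\label{lem:qup}
The following statements hold for every classical or quantum problem.
\begin{enumerate}[(a)]
\item Some rescaling increases $\varphi$ by at least $\frac\varepsilon3\min(\zeta,1/2)^2$.
\item If $\zeta\le1/2$, then $g\le6\zeta$.
\item $\tr C\hat\rho-\ell(X)\le\delta/2+2d\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There are a mode $i$ and a vector $\bv$ such that $\bv^*\sigma_i\bv=1$ and $r=\bv^*\rho_i\bv>0$ satisfies $|r-1|=\zeta$. Let $H=\bv\bv^*$ act on the mode $i$. Put $h=1/r-1>-1$, and replace $X_i$ by $X_i-\varepsilon hH$. Then $\ell$ changes by $\varepsilon(r-1)$, and $C(X)$ becomes
\[
C(X)^{1/2}\big(I+h\,\rho^{1/2}\hat H\rho^{1/2}\big)C(X)^{1/2}.
\]
The eigenvalues $\alpha_j$ of $\rho^{1/2}\hat H\rho^{1/2}$ are nonnegative, and their sum is $\tr\sigma_iH=1$. So the new point lies in $\hat\rD$. By concavity, $\log(1+h\alpha_j)\ge\alpha_j\log(1+h)$. Hence $\varphi$ increases by at least
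\begin{equation}\label{gain}
\varepsilon(r-1-\log r).
\end{equation}
The rescaling of the mode $i$ gains at least as much. Finally, $r-1-\log r\ge(r-1)^2/3$ for $|r-1|\le1/2$, and $r-1-\log r$ increases as $r$ moves away from $1$.

\noindent
(b) Put $Z_i=\lambda_{\max}(X_i)I-X_i\succeq0$, and define $Z_i^\star$ from $X_i^\star$ in the same way. From $\tr C(X)\rho=N\varepsilon=\delta/2$ we obtain
\begin{equation}\label{gapid}
\tr C\rho-\sum_{i=1}^d\tr\sigma_iX_i=\frac\delta2 .
\end{equation}
Since $\sum_i\hat X_i\prec C\preceq I$, we have $\sum_i\lambda_{\max}(X_i)=\lambda_{\max}(\sum_i\hat X_i)\le1$. Combine this with \eqref{gapid} and $\tr C\rho\ge0$, and repeat the argument at $X^\star$:
\begin{equation}\label{Zbound}
\sum_{i=1}^d\tr\sigma_iZ_i\le2,\qquad\sum_{i=1}^d\tr\rho_iZ_i^\star\le2 .
\end{equation}
The concavity of $\varphi$ and the equalities $\tr(\rho_i-\sigma_i)=0$ give
\begin{equation}\label{conc}
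g\le\sum_{i=1}^d\tr(\rho_i-\sigma_i)(X_i^\star-X_i)=\sum_{i=1}^d\tr(\rho_i-\sigma_i)(Z_i-Z_i^\star).
\end{equation}
For $\zeta\le1/2$, \eqref{defzeta} yields $\rho_i-\sigma_i\preceq\zeta\sigma_i$ and $\sigma_i-\rho_i\preceq2\zeta\rho_i$. By \eqref{Zbound}, $g\le2\zeta+4\zeta$.

\noindent
(c) Let $w$ be the mass removed in the rounding. By \eqref{gapid} and \eqref{roundcost},
\begin{equation}\label{cert}
\tr C\hat\rho-\ell(X)\le\frac\delta2+\sum_{i=1}^d\tr(\rho_i-\sigma_i)Z_i+w .
\end{equation}
The sum is at most $2\zeta$. For the quantum rounding $w\le\zeta$. For the classical rounding $\|\rho_i-\sigma_i\|_1\le\zeta$, so $w\le d\zeta/2$ by \eqref{roundmass}. As $d\ge2$, the claim follows.
\end{proof}

In the classical case the slices of one mode are corrected independently, and their gains add up. Let $E=\max_i\|\rho_i-\sigma_i\|_1$.

\begin{lemma}\label{lem:cup}
Assume that the problem is classical, with nearly uniform marginals.
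\begin{enumerate}[(a)]
\item Some rescaling increases $\varphi$ by at least $\varepsilon nE^2/16$.
\item $g\le2dE$ and $\tr C\hat\rho-\ell(X)\le\delta/2+2dE$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a mode $i$ that attains $E$. Let $p_j$ and $p_j'$ be the diagonal entries of $\rho_i$ and $\sigma_i$. As a function of $x_{1,i},\ldots,x_{n,i}$, the function $\varphi$ is a sum of functions of one variable. So \eqref{gain} applies to all $j$ together, with $r=p_j/p_j'$. For $r\ge1$ we have $r-1-\log r\ge\frac12(1-1/r)^2$, as one sees by expanding in powers of $1-1/r$. Also $\sum_j(p_j-p_j')_+=E/2$ and $\sum_jp_j^2\le2/n$. By the Cauchy--Schwarz inequality, the gain is at least
\[
\frac\varepsilon2\sum_{j=1}^n\frac{(p_j-p_j')_+^2}{p_j^2}\ge\frac{\varepsilon E^2}{8\sum_jp_j^2}\ge\frac{\varepsilon nE^2}{16}.
\]

\noindent
(b) Consider the moment just after a rescaling of the mode $i$. Each slice of this mode has $n^{d-1}$ entries and mass at least $1/(2n)$. So its smallest denominator in \eqref{cplan} lies in $(0,2N\varepsilon]\subset(0,1]$. For the slice $j$ this denominator is
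\[
\min_{(j_1,\ldots,j_d):\,j_i=j}\Big(c_{j_1,\ldots,j_d}-\sum_{l\ne i}x_{j_l,l}\Big)-x_{j,i}.
\]
The minimum varies by at most $1$ as $j$ varies, since the costs lie in $[0,1]$. Hence $0\preceq Z_i\preceq2I$. This remains true until the next rescaling of the mode $i$, and it is also true initially. The same argument applies to $Z_i^\star$. Since $\rho_i-\sigma_i$ has trace zero, both $|\tr(\rho_i-\sigma_i)Z_i|$ and $|\tr(\rho_i-\sigma_i)Z_i^\star|$ are at most $E$. Now use \eqref{conc}, \eqref{cert} and \eqref{roundmass}.
\end{proof}

\subsection{The number of rescalings}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $g_k,\zeta_k,E_k$ denote the values at $X^{(k)}$. Each step after the first gains at least as much as any single rescaling. For $d=2$ alternation has this property, since a repeated rescaling of one mode gains nothing.

\noindent
(a) We have $\varphi(X^{(0)})\ge-1$. In \eqref{coerc}, $\lambda=e^{-\Lambda}/N$, and each summand is at most $\varepsilon\log(\varepsilon/\lambda)\le\varepsilon\Lambda$. Hence $g_1\le2+N\varepsilon\Lambda$.

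Put $h_k=\min(\zeta_k,1/2)$. If $g_k>3$, then Lemma \ref{lem:qup} shows that $h_k=1/2$ and that the next step gains at least $\varepsilon/12$. Thus $g_k\le3$ after $O(1+N\Lambda)$ steps. From then on
\[
g_k-g_{k+1}\ge\frac\varepsilon3h_k^2,\qquad g_k\le6h_k .
\]
By Lemma \ref{lem:rec}, within $O(d/(\varepsilon\delta))=O(dN/\delta^2)$ further steps some iterate has $h_k\le\delta/(4d)$. For this iterate $\zeta_k=h_k$, and Lemma \ref{lem:qup}(c) gives $\tr C\hat\rho-\ell(X)\le\delta$.

\noindent
(b) By Lemma \ref{lem:cup}, we have $g_k-g_{k+1}\ge\varepsilon nE_k^2/16$ and $g_k\le2dE_k$ for all $k\ge1$. By Lemma \ref{lem:rec}, an iterate with $E_k\le\delta/(4d)$ occurs within $O(d^2/(\varepsilon n\delta))=O(d^2n^{d-1}/\delta^2)$ steps. Apply Lemma \ref{lem:cup}(b).
\end{proof}

\appendix

\section{Rounding a plan to a coupling}\label{sec:round}
Let $\rho\succ0$ have trace one and marginals $\sigma_i$. We first shrink it to a matrix $\rho'$ with $0\preceq\rho'\preceq\rho$ and $\tr_{\hat i}\rho'\preceq\rho_i$ for all $i$.

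For a classical problem we follow \cite{AWR17,LHCJ22}. For $i=1,\ldots,d$ in turn, each slice of the mode $i$ whose current sum exceeds its target is multiplied by the ratio of the target to that sum. For a quantum problem we put $\rho'=\theta\rho$, where $\theta\le1$ is the largest number with $\theta\sigma_i\preceq\rho_i$ for all $i$.

Let $w=1-\tr\rho'$. The missing marginals $W_i=\rho_i-\tr_{\hat i}\rho'$ are positive semidefinite and have trace $w$. The rounding of $\rho$ is
\[
\hat\rho=\rho'+w^{1-d}\,W_1\otimes\cdots\otimes W_d\in\Gamma(R),
\]
where the second term is omitted if $w=0$. For $0\preceq C\preceq I$ we have
\begin{equation}\label{roundcost}
\tr C\hat\rho\le\tr C\rho+w .
\end{equation}
In the quantum case $w=1-\theta$. In the classical case the sums of the slices only decrease during the shrinking. So the mass removed in the mode $i$ is at most $\tr(\sigma_i-\rho_i)_+$, and
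\begin{equation}\label{roundmass}
w\le\frac12\sum_{i=1}^d\|\sigma_i-\rho_i\|_1 .
\end{equation}

\section{A recurrence for block coordinate ascent}\label{sec:rec}
The following argument is used in \cite{DGK18} for the entropic algorithm.

\begin{lemma}\label{lem:rec}
Let $\alpha,L>0$. Suppose that $g_k,h_k\ge0$ satisfy $g_k-g_{k+1}\ge\alpha h_k^2$ and $g_k\le Lh_k$ for all $k\ge1$. Then, for every integer $T\ge1$,
\[
\min_{1\le k\le2T}h_k\le\frac L{\alpha T}.
\]
\end{lemma}

\begin{proof}
As long as $g_{k+1}>0$, we have
\[
\frac1{g_{k+1}}-\frac1{g_k}\ge\frac{g_k-g_{k+1}}{g_k^2}\ge\frac\alpha{L^2}.
\]
Hence $g_{T+1}\le L^2/(\alpha T)$. The claim follows from $\alpha\sum_{k=T+1}^{2T}h_k^2\le g_{T+1}$.
\end{proof}

\end{document}
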